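# A Converse to the Hansen-Bliek Method: Which Midpoints Make Quantified Linear Systems Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hansen-Bliek method, and its extension to right-quantified systems by Chabert and Goldsztejn, compute exact interval hulls in polynomial time when the midpoint matrix is the identity. We determine which nonsingular midpoints allow such a method for quantified systems.

Given a nonsingular rational $n\times n$ matrix $A$, delete the columns of $A^{-1}$ that have a single nonzero entry, and let $\omega(A)$ count the linearly independent sets of rows of what remains. The hull of any AE-solution set with midpoint $A$ is obtained from $O(n\,\omega(A))$ linear programs. Our main result is a converse for each individual matrix: satisfiability of formulas of size proportional to $\log\omega(A)$ has a randomized reduction to the emptiness test for such sets, with arbitrarily narrow intervals.

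Under a non-uniform form of the exponential time hypothesis, we classify all classes of nonsingular midpoints with entries of polynomial length. The hull problem, emptiness test included, is polynomial for right-quantified sets if and only if it is polynomial for all AE-solution sets, if and only if $\omega$ is polynomially bounded on the class.

## 1. Introduction

An interval linear system $\mathbf Ax=\mathbf b$ has several solution sets. Give each interval a quantifier, and write the universal quantifiers first. The points $x$ that satisfy the resulting formula form an *AE-solution set* [21]. It is the *united* solution set if all quantifiers are existential. It is *right-quantified* if those of $\mathbf A$ are existential. The basic right-quantified example is the *controllable* solution set, defined by

$$(\forall b'\in\mathbf b)(\exists A'\in\mathbf A)(A'x=b').$$

The *hull problem* is to decide whether a solution set is empty and, if it is not, to find the smallest box containing it. The problem is NP-hard for united and for controllable solution sets [11], [17], [18].

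There is a well-known exception. Hansen [10] and Bliek [2] gave a formula, later simplified by Rohn [19], for the hull of the united solution set when $\operatorname{mid}\mathbf A=I$ and $\rho(\operatorname{rad}\mathbf A)<1$. Chabert and Goldsztejn [4] extended it to right-quantified sets. A general system is brought to this form by preconditioning, which usually enlarges the solution set.

One would therefore like to know how much of this step is necessary. Could an exact method work with a triangular midpoint, an M-matrix, or a midpoint very close to the identity? The known hardness proofs do not settle this question for a prescribed class, because they build a midpoint to suit the reduction. The surveys [12], [13] list tractable classes, but give no criterion.

In this paper we give such a criterion for quantified systems. The algorithm behind it is a short development of the choice of orthants in [2], [4], [10]. Our main contribution is the converse, in which the midpoint is imposed and only the radii and the right-hand side can be chosen.

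EXAMPLE 1.1. Let $A_n$ be the identity matrix with its first column filled with ones. All AE-solution sets with midpoint $A_n$ have polynomial-time hulls. With midpoint $A_n^T$, it is NP-hard to decide whether the controllable solution set is nonempty.

Chabert and Goldsztejn regarded universal quantifiers in the matrix as a much harder case than theirs. Under the assumptions of Corollary 2.2 below, the two cases are polynomial for exactly the same classes of midpoints.

The closest lower bounds outside interval analysis concern norm maximization and ReLU networks in low dimension [6], [9], [16]. There too, the reduction chooses the linear forms, whereas ours are prescribed. We borrow a device from [16] in Section 7.2.

## 2. Main Result

We first fix the notation. All data are rational, running times refer to binary encoding, and logarithms are to base 2.

Put $A:=\operatorname{mid}\mathbf A$ and $b:=\operatorname{mid}\mathbf b$. The matrix $A$ is always $n\times n$ and nonsingular, and $C:=A^{-1}$. Let $\Delta$ and $\delta$ be the radii of $\mathbf A$ and $\mathbf b$, with a minus sign on the universally quantified entries. The solution set is denoted by $\Sigma$. It is right-quantified when $\Delta\ge0$, and controllable when also $\delta\le0$.

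A column is *simple* if it has exactly one nonzero entry, and *mixed* otherwise. Since $Ae_j=\lambda e_i$ is equivalent to $Ce_i=\lambda^{-1}e_j$, the matrices $A$ and $C$ have equally many mixed columns. Let $T$ index those of $C$, and define

$$\kappa(A):=|T|,\qquad \omega(A):=\#\{J\subseteq[1..n]\mid \text{the rows of }C_{J,T}\text{ are linearly independent}\}.$$

The empty set is counted, so $\omega(I)=1$. In general,

$$2^{\kappa}\le\omega\le\min\{2^n,(n+1)^\kappa\}.\tag{2.1}$$

THEOREM 2.1. *For arbitrary radii and quantifiers, the hull problem is solved by at most $6n\,\omega(A)$ linear programs of polynomial size.*

A *formula of size $m$* is a 3-CNF formula with at most $m$ variables and at most $m$ clauses.

THEOREM 2.2. *There is an absolute constant $c>0$ with the following property. Let a nonsingular matrix $A$, a formula $\varphi$ of size $m$, and $\varepsilon>0$ be given. In each case below, one can build in polynomial time a quantified system with midpoint $A$ and all radii at most $\varepsilon$, such that*

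$$\Sigma\ne\emptyset\iff\varphi\text{ is satisfiable}.$$

(i) *If $m\le\kappa(A)/64$, the construction is deterministic and $\Sigma$ is controllable.*

(ii) *If $m\le c\log\omega(A)$ and $\kappa(A)\le\log^2n$, it is randomized and $\Sigma$ is controllable.*

(iii) *If $m\le c\log\omega(A)$, it is randomized and $\Sigma$ is an AE-solution set.*

*In* (ii) *and* (iii)*, the equivalence holds with probability at least $2/3$.*

COROLLARY 2.1. *Let $A_n$ be nonsingular of order $n$ and computable in time polynomial in $n$. Assume $\kappa(A_n)\ge n^\alpha$ for some $\alpha>0$ and all large $n$. Then nonemptiness of controllable solution sets with midpoint in this sequence is NP-hard, even when $\rho(|A^{-1}|\operatorname{rad}\mathbf A)<1$.*

An arbitrary class of midpoints need not be computable, and may contain matrices of only a few orders. To cover all classes, we use the exponential time hypothesis [14] in its non-uniform, almost-everywhere form.

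**(H)** There is $\gamma>0$ such that, for all large $m$, every Boolean circuit deciding satisfiability of the formulas of size $m$ has at least $2^{\gamma m}$ gates.

COROLLARY 2.2 (Classification). *Assume* (H). *Let $\mathcal A$ be any class of nonsingular matrices whose encoding length is bounded by a polynomial in their order. For systems with midpoint in $\mathcal A$, the following conditions are equivalent:*

(i) *emptiness of controllable solution sets with $\rho(|A^{-1}|\operatorname{rad}\mathbf A)<1$ is decidable in polynomial time;*

(ii) *the hull problem is polynomial for right-quantified solution sets;*

(iii) *the hull problem is polynomial for all AE-solution sets;*

(iv) *$\omega(A)$ is bounded on $\mathcal A$ by a polynomial in $n$.*

*If they fail, emptiness of AE-solution sets with midpoint in $\mathcal A$ cannot be decided in time $\omega(A)^{\gamma'}$ times a polynomial, for some $\gamma'>0$ independent of $\mathcal A$.*

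Theorem 2.1 is proved in Section 4. Section 5 shows how narrow intervals can impose inequalities on $|x|$. Sections 6 and 7 use this to prove Theorem 2.2. The corollaries are derived in Section 8.

## 3. Preliminary Results

We need one fact from the theory of AE-solution sets [21] (see also [11, Theorem 1]).

PROPOSITION 3.1.
$$x\in\Sigma\iff|Ax-b|\le\Delta|x|+\delta.\tag{3.1}$$

As in [4], an orthant $\{x\mid Qx\ge0\}$ is identified with its diagonal sign matrix $Q$. In each orthant, (3.1) is a system of linear inequalities.

A solvable system of linear inequalities, strict or not, has a solution of polynomial length. A finite optimal value of a linear program also has polynomial length [20, Chapter 10]. When a construction calls for a *large* or *small* parameter, we mean $2^{p}$ or $2^{-p}$, where $p$ is a suitable polynomial in the length of the data already chosen.

For a family $(\xi_j)_{j\in R}$ of linear forms, $\iota(R)$ denotes the number of independent subfamilies.

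LEMMA 3.1 (Cells). *If the forms are nonzero, the hyperplanes $\xi_j+t_j=0$ cut the space into at most $\iota(R)$ open cells. Equality holds if $t$ is generic, meaning that no dependent subfamily of hyperplanes has a common point. A generic $t$ can be computed in polynomial time.*

*Proof.* The count is classical [22]. Adding a new hyperplane with form $\xi_j$ creates as many cells as the earlier hyperplanes cut out of it. The independent sets containing $j$ correspond to the independent sets of earlier forms restricted to $\ker\xi_j$. Genericity passes to this restriction, so both claims follow by induction.

To compute $t$, multiply the forms by a common denominator. A minimal dependent subfamily has a relation whose coefficients are minors, up to sign. The numbers $t_j=M^j$ violate all these relations when $M$ is large. □

## 4. Upper Bound

The simple columns of $A$ have their nonzero entries in distinct rows. Permute the unknowns, and permute and scale the equations, to obtain

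$$A=\begin{pmatrix}B&0\\U&I\end{pmatrix},\qquad b=\begin{pmatrix}b'\\b''\end{pmatrix},\qquad C_{:,T}=\begin{pmatrix}I\\-U\end{pmatrix}B^{-1},$$

with $B$ of order $\kappa$. These operations preserve $\omega$.

For $y\in\mathbb R^\kappa$, put $f(y):=(y,\,b''-Uy)$. By Lemma 3.1, the zero sets of the nonconstant components of $f$ cut $\mathbb R^\kappa$ into at most $\omega$ cells. For each cell, choose an orthant $Q$ such that $Qf\ge0$ on its closure. We call these orthants *preferred*.

PROPOSITION 4.1. *For every $x\in\Sigma$ and every $k$, there are $x'\in\Sigma$ and a preferred orthant $Q$ such that $x'_k=x_k$ and $Q_{jj}x'_j\ge0$ for all $j\ne k$.*

*Proof.* Let $y$ consist of the first $\kappa$ components of $x$. Take a preferred orthant with $Qf(y)\ge0$. Put $x'_k:=x_k$, and $x'_j:=Q_{jj}|x_j|$ for $j\ne k$.

Neither $y$ nor $|x|$ has changed. Hence the right side of (3.1) is unchanged, and so are the first $\kappa$ components of its left side. For $j>\kappa$, the $j$th component of the left side is $|x_j-f_j(y)|$. It does not increase when $x_j$ is given the sign of $f_j(y)$. □

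*Proof of Theorem 2.1.* List the cells by inserting the hyperplanes one at a time, testing both sides within each current cell. This takes at most $2n\omega$ linear programs.

By Proposition 4.1, every value of $x_k$ on $\Sigma$ is taken in a preferred orthant or in its reflection in $x_k=0$. Minimize and maximize each $x_k$ over these orthants. This takes at most $4n\omega$ programs, all of which are infeasible exactly when $\Sigma=\emptyset$. □

## 5. From Tests to Interval Systems

For the lower bounds, we use the residual $r=Ax-b$ as the unknown. Put

$$\xi_j(r):=(Cr)_j.$$

The idea is that an equation with very narrow intervals nearly forces $r_i=0$, while still requiring $(\Delta|x|+\delta)_i\ge0$. This requirement is void for united solution sets, but not when $\delta_i<0$.

DEFINITION 5.1. A **scheme** consists of a vector $\beta\ge0$, a nonempty set $L\subseteq[1..n]$, signs $\sigma_j$ for $j\in L$, offsets $t_j$ for $j\notin L$, and a list of **tests**

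$$\sum_{j\in L}w_j\,\sigma_j\xi_j(r)+\sum_{j\notin L}w_j\,|\xi_j(r)+t_j|\ \ge\ w_0.\tag{5.1}$$

Each test has its own coefficients $w_0,\dots,w_n$. The number of tests must not exceed the number of zero components of $\beta$. A test is **positive** if $w_1,\dots,w_n\ge0$. The scheme is **feasible** if some $r$ with $|r|\le\beta$ passes all the tests.

PROPOSITION 5.1. *From a scheme and $\varepsilon>0$, one can build in polynomial time a system with midpoint $A$ and all radii at most $\varepsilon$, such that $\Sigma\ne\emptyset$ if and only if the scheme is feasible. If all tests are positive, $\Sigma$ is controllable.*

*Proof.* Norms are maximum norms, and $\mathbf 1$ is the vector of ones. Fix the signs of the quantities $\xi_j+t_j$, $j\notin L$. Minimizing $s\ge0$ subject to these signs, the tests and $|r|\le\beta+s\mathbf 1$ is then a linear program. Hence there is a small $\eta\in(0,1]$ such that the scheme is feasible as soon as some $r$ with $|r|\le\beta+\eta\mathbf 1$ passes the tests.

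Put $M:=1+\|\beta\|$. Choose a large $H>\|C\|M$, then a small $\theta>0$. Set $t_j:=\sigma_jH$ for $j\in L$, and $b:=At$. In this way, $x_j=t_j+\xi_j(r)$.

Assign the tests to distinct rows $i$ with $\beta_i=0$, and fix $l\in L$. Define row $i$ of (3.1) to be

$$|r_i|\le\theta\Big(\sum_{j=1}^nw_j|x_j|-H\sum_{j\in L}w_j-w_0\Big)\tag{5.2}$$

if it carries a test, and otherwise

$$|r_i|\le\frac{\beta_i}{H-\|C\|M}\,|x_l|.\tag{5.3}$$

The radii are at most $\varepsilon$ for suitable $H$ and $\theta$.

If $\|r\|\le M$, then $|x_j|=H+\sigma_j\xi_j(r)\ge H-\|C\|M$ for $j\in L$. The bracket in (5.2) is then the slack of (5.1), and the right side of (5.3) is at least $\beta_i$. So a feasible $r$ gives a point of $\Sigma$.

Conversely, every $x$ satisfies $\big||x_j|-|t_j|\big|\le\|C\|\,\|r\|$ for all $j$. For suitable $H$ and $\theta$, the right sides of (5.2) and (5.3) are therefore at most

$$\beta_i+\frac{\eta}{2M}(1+\|r\|).$$

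For $x\in\Sigma$, this gives first $1+\|r\|\le2M$, and then $|r|\le\beta+\eta\mathbf 1$. In particular $\|r\|\le M$. The brackets in (5.2) are nonnegative, so $r$ passes the tests, and the scheme is feasible.

Finally, assume that the tests are positive. Then $\Delta\ge0$. A test with $\sum_{j\in L}w_j=0$ and $w_0<0$ always holds, and can be deleted beforehand. The other tests give $\delta_i\le0$ when $H$ is large. □

If $\beta$ vanishes outside a set $G$, only the restrictions of the $\xi_j$ to the coordinate subspace $\mathbb R^G$ matter. Dependencies among these restrictions let positive tests use linear forms with either sign.

LEMMA 5.1. *Let $P,P'\subseteq L$ be disjoint. Assume that, on $\mathbb R^G$, the forms indexed by $P'$ lie in the span of those indexed by $P$. Then the signs on $P\cup P'$ can be chosen so that every form in the span of $(\xi_j)_{j\in P'}$ is a nonnegative combination of the $\sigma_j\xi_j$, $j\in P\cup P'$.*

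*Proof.* There is a relation $\sum_{j\in P\cup P'}\lambda_j\xi_j=0$ with $\lambda_j=1$ on $P'$. Choose signs with $\sigma_j\lambda_j\ge0$. Adding a sufficiently big multiple of this relation to a combination supported on $P'$ makes the coefficient of each $\sigma_j\xi_j$ nonnegative. □

## 6. Lower Bound in Terms of $\kappa$

We look for a subspace on which some of the $\xi_j$ are independent and can be confined to arbitrary intervals. We also need one linear form that involves all of them. The next lemma finds both in every matrix with enough mixed columns.

LEMMA 6.1. *Assume $\kappa\ge16q$ with $q\ge1$. One can compute in polynomial time sets $G,J$ with $|G|\le2q$ and $|J|=q$, signs $\sigma_j$ on $L:=[1..n]\setminus J$, and a subspace $W\subseteq\mathbb R^G$, with the following properties.*

(i) *The forms $\xi_j$, $j\in J$, are coordinates on $W$.*

(ii) *For any $s_j>0$, the set $\{r\in W\mid |\xi_j(r)|\le s_j,\ j\in J\}$ is described by a box $|r|\le\beta$ supported on $G$ and at most $2q$ positive tests. These tests involve only indices in $L$.*

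(iii) *Some nonnegative combination $h$ of the $\sigma_j\xi_j$, $j\in L$, equals $\sum_{j\in J}h_j\xi_j$ on $W$, with every $h_j\ne0$.*

*Proof.* Let $c_i$ be the $i$th column of $C$. Signs not specified below are $+1$.

*Step 1: a greedy search.* We maintain $G_0\subseteq T$ and disjoint sets $J_1,J_2,J_3$ such that each $C_{J_a,G_0}$ is square and nonsingular. All four sets are initially empty. Put $S:=J_1\cup J_2\cup J_3$.

For $i\in T\setminus G_0$, let $c_i^a$ be the unique vector in $c_i+\operatorname{span}\{c_g\mid g\in G_0\}$ that vanishes on $J_a$. Suppose that each of $c_i^1,c_i^2,c_i^3$ has at least three nonzero entries outside $S$. Choose distinct $j_1,j_2,j_3\notin S$ with $(c_i^a)_{j_a}\ne0$. Adding $i$ to $G_0$ and $j_a$ to $J_a$ preserves nonsingularity.

If $|G_0|$ reaches $q$, take $G=G_0$, $J=J_1$ and $W=\mathbb R^G$. By Lemma 5.1 with $P=J_2$ and $P'=J_3$, every linear inequality on $W$ is a positive test. Properties (i)–(iii) follow, with $\beta$ large on $G$ and $h=\sum_{j\in J}\xi_j$.

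*Step 2: a diagonal matrix up to low rank.* Assume that the search stops with $p:=|G_0|<q$. For each $i\in T\setminus G_0$, one of the three vectors, say $c'_i$, has at most two nonzero entries outside $S$.

The $\kappa-p$ vectors $c'_i$ are independent. Deleting the $3p$ rows in $S$ leaves a matrix of rank at least $\kappa-4p\ge12q$. Choose a nonsingular submatrix of order $12q$, and match its columns $i$ to its rows $j(i)$ through nonzero entries.

Draw an arc from $i$ to $i'\ne i$ if $(c'_i)_{j(i')}\ne0$. Every vertex has at most one outgoing arc. Hence every subgraph has a vertex of degree at most two, and the graph can be 3-colored greedily. Let $K$ be a color class with at least $4q$ elements. Renumber the unknowns so that $j(i)=i$ on $K$. Then

$$C_{K,K}=D+E,$$

where $D$ is diagonal and nonsingular, and $\operatorname{rank}E\le p$.

*Step 3: removing the low-rank part.* Let $P\subseteq K$ index a basis of the rows of $E$, and let $P'\subseteq K\setminus P$ index a basis of the remaining rows. Put $K':=K\setminus(P\cup P')$, and let $K_0\subseteq K'$ index a basis of the columns of $E_{P',K'}$.

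The sets $P,P',K_0$ have at most $p$ elements each. So we can choose $J\subseteq K'\setminus K_0$ with $|J|=q$. Define

$$G:=J\cup K_0,\qquad W:=\{r\in\mathbb R^G\mid E_{P',G}\,r=0\}.$$

On $\mathbb R^G$ we have $\xi_j(r)=E_{j,G}\,r$ for $j\in P\cup P'$. By Lemma 5.1, $W$ is therefore cut out by at most $2p$ positive tests.

Each row of $E$ indexed by $G$ is a combination of rows indexed by $P'$. Hence

$$\xi_j(r)=D_{jj}r_j\qquad(r\in W,\ j\in G).\tag{6.1}$$

By the choice of $K_0$, the $r_j$ with $j\in J$ are coordinates on $W$. This gives (i). For (ii), take $\beta_j=s_j/|D_{jj}|$ on $J$, and $\beta$ large on $K_0$.

*Step 4: the form $h$.* For $i\in J$, let $r^i\in W$ have coordinate 1 at $i$ and 0 elsewhere in $J$. We claim that $\xi_j(r^i)\ne0$ for some $j\notin J$. If $r^i$ has a nonzero component in $K_0$, this follows from (6.1). Otherwise $Cr^i=c_i$. This column is mixed, and by (6.1) only one of its nonzero entries lies in $J$. The claim is proved.

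Put $h:=\sum_{j\notin J}\tau^j\sigma_j\xi_j$. Each $h(r^i)$ is a nonzero polynomial in $\tau$ of degree at most $n$. Some $\tau\in[1..qn+1]$ is a root of none of them, which gives (iii). □

*Proof of Theorem 2.2* (i). The standard reduction [5, Section 34.5.5] turns $\varphi$ into a subset sum instance with $q\le4m$ positive integers and a target $a_0$. Apply Lemma 6.1, write these integers as $(a_j)_{j\in J}$, and let $a$ be their sum.

Take $s_j=2a_j/|h_j|$ and $t_j=-a_j/h_j$. The quantities $v_j:=h_j(\xi_j+t_j)$ then range independently over $[-3a_j,a_j]$, and $\sum_jv_j=h-a$. Add the two positive tests

$$\sum_{j\in J}|v_j|\ge a+2a_0,\qquad h\ge2a-4a_0.$$

On $[-3a_j,a_j]$ we have $|v_j|\le(3a_j-v_j)/2$, with equality exactly at the endpoints. The two tests thus imply

$$a+2a_0\le\sum_j|v_j|\le2a-h/2\le a+2a_0.$$

They hold if and only if every $v_j$ is an endpoint and $\sum_jv_j=a-4a_0$. The last equality says that the $a_j$ with $v_j=-3a_j$ sum to $a_0$.

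There are at most $2q+2$ tests, and $\beta$ has at least $n-2q\ge14q$ zeros. Proposition 5.1 completes the proof. □

## 7. Lower Bound in Terms of $\omega$

The number $\log\omega$ can be much larger than $\kappa$. Each dimension must then carry several Boolean variables. We first need to know how the independent sets are distributed.

Let $R$ index nonzero forms on a space of dimension at most $\kappa$. Split $R$ into *layers* $B_1,B_2,\dots$, each of which is a maximal independent set among the forms not yet used. The spans of the layers form a decreasing chain. For $1\le j\le|B_1|$, let $d_j$ be the number of layers with at least $j$ elements.

LEMMA 7.1. *For every integer $D\ge1$,*

$$\iota(R)\le6^\kappa\prod_jd_j^2,\qquad \iota(B_1\cup\dots\cup B_D)\ge\prod_j\min\{d_j,D\}^{1/2}.$$

*Proof.* Give each element of $B_l$ the weight $l^{-2}$, and each set the product of the weights of its elements. The total weight of all subsets is at most $\exp(\kappa\pi^2/6)\le6^\kappa$.

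List an independent set by decreasing layer index. Its first $j$ elements lie in the span of the layer of the $j$th, so this layer has index at most $d_j$. The set therefore has weight at least $\prod_jd_j^{-2}$. This proves the first inequality.

Put $d'_j:=\min\{d_j,D\}$ and $q:=\lceil|B_1|/2\rceil$. Each of the first $d'_{2j-1}$ layers has at least $j$ elements outside the span of any $j-1$ forms. The first $D$ layers thus contain at least $q!\prod_{j\le q}d'_{2j-1}$ ordered independent $q$-tuples. Divide by $q!$ and use $d'_{2j-1}\ge d'_{2j}$. □

We now turn to parts (ii) and (iii) of Theorem 2.2. Put $\Lambda:=\log n$. By part (i), we may assume $\kappa<64m$. We may also assume that $m\ge\Lambda$ and that $n$ exceeds any fixed constant. Otherwise $\varphi$ is decided by enumeration, and we output $\Delta=0$ with $\delta=0$ or $\delta=-\varepsilon\mathbf 1$. All asymptotic estimates below are uniform in $A$ and $\varphi$.

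Regard the $\xi_j$ as forms on $\mathbb R^T$. Remove a maximal independent set $P$, then a maximal independent set $P'$ of the rest. Let $R$ index the remaining nonzero forms, with layers $B_l$ and numbers $d_j$ as above. Since $\omega\le4^\kappa\iota(R)$,

$$\log\omega\le5\kappa+2\sum_j\log d_j.\tag{7.1}$$

Choose $G\subseteq T$ with $C_{B_1,G}$ square and nonsingular. Restriction to $\mathbb R^G$ neither creates nor destroys linear relations within $R$. Take $\beta$ large on $G$ and zero elsewhere, and put $P\cup P'$ in $L$. By Lemma 5.1, we can use up to $n-\kappa$ positive tests of the form

$$\sum_{j\in R}w_j|\xi_j(r)+t_j|+(\text{any affine function of }r)\ge0,\qquad w_j\ge0.\tag{7.2}$$

Sections 7.1 and 7.2 prove part (ii). There $\kappa\le\Lambda^2$, so $m\le2\Lambda^3$ by (2.1). If $c$ is sufficiently small, (7.1) shows that one of the sums

$$S^-:=\sum_{d_j\le\Lambda^{66}}\log d_j,\qquad S^+:=\sum_{d_j>\Lambda^{66}}\log d_j$$

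is at least $1056\,m$. We treat the two cases in turn.

### 7.1. Few Layers

Assume $S^-\ge1056\,m$. We read a truth assignment from the signs of a point, using sparse random parities. Such parities were used for a different purpose in [3].

Let $R'$ be the union of the first $D:=\lceil\Lambda^{1/2}\rceil$ layers, and put $n':=|R'|\le64mD$. By Lemma 7.1,

$$\log\iota(R')\ge S^-/264\ge4m.$$

Choose generic offsets, and put $f_j:=\xi_j+t_j$. The *word* of $r$ is the vector $s\in\{0,1\}^{R'}$ with $s_j=1$ exactly when $f_j(r)>0$. By Lemma 3.1, the open cells give at least $16^m$ words. For large $\beta$ and small $\eta$, each cell contains a point of the box $|r|\le\beta$ at which all $|f_j|\ge\eta$.

Put $w:=\lfloor2m/\log(n'+1)\rfloor$. A Hamming ball of radius $w$ has at most $(n'+1)^w\le4^m$ elements. Hence there is a set $\mathcal W$ of at least $4^m$ cell words whose mutual distances exceed $w$.

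Let $p$ be a power of two with $\Lambda^{1/4}\le pm<2\Lambda^{1/4}$. Since $m\ge\Lambda$, we have $p\le1/2$. Over $\mathbb F_2$, define

$$\psi(s):=Ns+v.$$

Here $v\in\mathbb F_2^m$ is uniform, and the entries of the $m\times n'$ matrix $N$ equal 1 independently with probability $p$. For distinct $s,s'\in\mathcal W$,

$$\Pr[Ns=Ns']\le\Big(\frac{1+(1-2p)^{w+1}}2\Big)^m\le2^{-m}\exp\big(me^{-2p(w+1)}\big)=(1+o(1))2^{-m}.$$

Indeed, $p(w+1)=\Omega(\Lambda^{1/4}/\log\Lambda)$ and $m\le2\Lambda^3$.

Fix a satisfying assignment of $\varphi$, if there is one, and let $X$ count its preimages in $\mathcal W$. Then $\mathbb EX\ge2^m$ and $\operatorname{Var}X\le\mathbb EX+o(1)(\mathbb EX)^2$. By Chebyshev's inequality, $X>0$ with probability $1-o(1)$.

The value of a clause at $\psi(s)$ depends only on $s_U$, where $U$ is the union of the supports of at most three rows of $N$. For each pattern $u\in\{0,1\}^U$ that falsifies the clause, impose the test

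$$\sum_{j\in U}\big(|f_j|+(-1)^{u_j}f_j\big)\ge\eta.$$

It has the form (7.2), and it fails whenever $s_U=u$. It holds if $s_U\ne u$ and all $|f_j|\ge\eta$. Thus a feasible point yields a satisfying assignment, and $X>0$ yields a feasible point.

The expected value of $\sum2^{|U|}$, taken over the clauses, is at most

$$m(1+3p)^{n'}\le m\exp\big(O(\Lambda^{3/4})\big)=n^{o(1)}.$$

With probability $1-o(1)$, this sum is at most $n-\kappa$, and Proposition 5.1 applies. Otherwise we output a system with no solution.

### 7.2. Many Layers

Assume $S^+\ge1056\,m$. Following Knauer, König and Werner [16], we use a quadratic function to select the vertices of a product of polygons. This function has to be built from the prescribed forms, each of which has only one offset. The next lemma, proved in the appendix, does this.

LEMMA 7.2. *Assume that $\nu$ layers span the same space $Y$ of forms, with $\dim Y\le\nu^{1/8}$ and $\nu$ above an absolute constant. One can compute in polynomial time a positive semidefinite quadratic form $\Phi$, with kernel $Y^\perp$, that has the following property.*

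*Given $\varrho>0$, one can draw in polynomial time offsets for these layers and a function $F=\mathrm{const}+\sum_j w_j|\xi_j+t_j|$, summed over these layers with $w_j\ge0$, such that with probability at least $1-1/\nu$,*

$$|F-\Phi|\le3\varrho^2\nu^{-1/4}\quad\text{throughout }\{\Phi\le\varrho^2\}.$$

By homogeneity, $\Phi$ may be multiplied by any positive rational square.

**Levels.** Let $k'$ be the number of $j$ with $d_j>\Lambda^{66}$. As $S^+>\Lambda$ and $d_j\le n$, we have $k'\ge2$. Put

$$q:=\lfloor k'/2\rfloor,\qquad N_j:=2^{\lfloor(\log d_{2j-1})/64\rfloor}\quad(j\le q).$$

Then $\sum_j\log N_j\ge S^+/384\ge m$. We can therefore identify the variables of $\varphi$ with binary digits of integers $a_j\in[0..N_j-1]$.

Layers of equal size have the same span. Put $k_0=0$ and $Y_0=\{0\}$. As long as $k_{s-1}<2q$, let $k_s$ be a most frequent layer size among those exceeding $k_{s-1}$. Let $\nu_s$ be the number of layers of that size, and $Y_s$ their span. Then $Y_1\subset Y_2\subset\cdots$, and

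$$\nu_s\ge d_{k_{s-1}+1}/\kappa\ge\Lambda^{64}\ge\kappa^{32}.$$

Put $J_s:=\{j\le q\mid k_{s-1}<2j-1\le k_s\}$. These sets partition $[1..q]$. For $j\in J_s$ we have $d_{2j-1}\le\kappa\nu_s\le\nu_s^2$, so $N_j\le\nu_s^{1/32}$. Let $\Phi_s$ be the form given by Lemma 7.2 for $Y_s$.

**Coordinates.** We choose vectors $v_i$ level by level. At level $s$, first scale $\Phi_s$ so that $\Phi_s(v_i)\le n^{-10}$ for all $i\le k_{s-1}$.

The restriction of $\Phi_s$ to $Y_{s-1}^\perp$ has rank $k_s-k_{s-1}$. Choose $\Phi_s$-orthogonal vectors $v_i\in Y_{s-1}^\perp$, for $k_{s-1}<i\le k_s$, with

$$1\le\Phi_s(v_i)\le4\quad(i\text{ odd}),\qquad0<\Phi_s(v_i)\le n^{-10}\quad(i\text{ even}).$$

All scalings can be by powers of two. Their exponents grow additively from level to level, so lengths stay polynomial. Vectors of later levels lie in the kernel of $\Phi_s$. In particular, the $v_i$ are independent.

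Use linear tests to impose

$$r=\sum_{j\le q}(y_jv_{2j-1}+z_jv_{2j}),\qquad0\le y_j\le N_j-1,\qquad z_j\le N_j^2,$$

$$z_j\ge(2a+1)y_j-a(a+1)\qquad(a\in[0..N_j-1]).$$

Call this polytope $\Pi$. It contains all the points with $(y_j,z_j)=(a_j,a_j^2)$. Taking $a=\lfloor y_j\rfloor$ shows that, on $\Pi$,

$$z_j-y_j^2\ge(y_j-a)(a+1-y_j)\ge\tfrac12\operatorname{dist}(y_j,\mathbb Z).\tag{7.3}$$

**Integrality.** Put $\lambda_j:=\Phi_s(v_{2j-1})$ for $j\in J_s$, and measure vectors by the seminorm $\sqrt{\Phi_s}$. For $r\in\Pi$, the part $\sum_{j\in J_s}y_jv_{2j-1}$ has seminorm at most $2\nu_s^{1/16}$. The rest of $r$ has seminorm at most $n^{-3}$. Hence $\Phi_s(r)$ is within $1/32$ of $\sum_{j\in J_s}\lambda_jy_j^2$.

Draw $F_s$ by Lemma 7.2 with $\varrho=\lceil3\nu_s^{1/16}\rceil$. Different levels use disjoint layers, so their offsets do not conflict. The error bound is at most $48\nu_s^{-1/8}\le1/32$. With probability at least $1-\kappa\Lambda^{-64}$, we therefore have, for all $s$ and all $r\in\Pi$,

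$$\Big|F_s(r)-\sum_{j\in J_s}\lambda_jy_j^2\Big|\le\frac1{16}.$$

Assume this event, and impose the positive tests

$$F_s(r)\ge\sum_{j\in J_s}\lambda_jz_j-\frac1{16}.\tag{7.4}$$

The points with $(y_j,z_j)=(a_j,a_j^2)$ pass them. Conversely, (7.3) and (7.4) imply $0\le z_j-y_j^2\le1/8$ for every $j$. Thus $y_j$ is within $1/4$ of an integer $\bar a_j\in[0..N_j-1]$.

**Clauses.** Consider the affine functions

$$\pi_{j,a}:=z_j-2ay_j+a^2=(z_j-y_j^2)+(y_j-a)^2.$$

A clause involves at most three of the integers. For each choice $(a_j)$ of their values that falsifies it, impose $\sum_j\pi_{j,a_j}\ge1$.

The point that encodes a satisfying assignment passes these tests. Conversely, at a feasible point we have $\pi_{j,\bar a_j}\le3/16$ for all $j$. Since $9/16<1$, the integers $\bar a_j$ falsify no clause.

We have used $O(\kappa n^{1/64}+mn^{3/64})$ tests, which is less than $n-\kappa$. Proposition 5.1 completes the proof of Theorem 2.2 (ii). □

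### 7.3. Arbitrary Quantifiers

We now prove part (iii), where the tests need not be positive. We use the following theorem of Ishai, Kushilevitz, Ostrovsky and Sahai [15]. For $m\le n'$, one can sample in polynomial time a circuit $\psi:\{0,1\}^{n'}\to\{0,1\}^m$ of size $O(n')$ whose values at any two distinct words are independent and uniform.

Split $R$ into $M$ parts of size at most $\lceil n/M\rceil$, where $M$ is a constant fixed below. The product of their numbers $\iota$ is at least $\omega/4^\kappa$. Lemma 7.1, applied to each part with its own layers, gives

$$\tfrac12S\le\log\iota\le3\kappa+2S,\qquad S:=\sum_j\log d_j.$$

Let $R'$ be a part with the largest $S$, and put $n':=|R'|$. Recall that $\kappa<64m$. If $c$ is sufficiently small in terms of $M$, then

$$\log\iota(R')\ge\frac14\Big(\frac{\log\omega-2\kappa}{M}-3\kappa\Big)\ge2m.$$

With generic offsets, there are thus at least $4^m$ cell words. Choose $\eta$ and $\beta$ as in Section 7.1, and sample $\psi$. By the same variance estimate, a fixed satisfying assignment is the image of a cell word with probability $1-o(1)$.

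Write $\varphi\circ\psi$ as a circuit of $O(n'+m)$ NAND gates. To each input and gate, assign its own simple column $i$ of $C$ whose nonzero entry lies in a row $j\notin R'\cup P\cup P'$. Make $\beta_i$ large and put $j$ in $L$. Changing $r_i$ changes only $\xi_j$. So $\xi_j$ is a free auxiliary variable, which we confine to $[0,1]$ by two tests.

For the variable $u$ of the input $j\in R'$, impose

$$2\eta u\le|f_j|+f_j,\qquad2\eta(1-u)\le|f_j|-f_j,$$

where $f_j=\xi_j+t_j$. These tests force $u\in\{0,1\}$. When $|f_j|\ge\eta$, they hold exactly when $u$ is the $j$th bit of the word of $r$.

We evaluate the circuit by linear inequalities, as is standard since [7]. For a gate $u$ with inputs $u'$ and $u''$, impose

$$u\ge1-u',\qquad u\ge1-u'',\qquad u\le2-u'-u''.$$

Require the output to be 1. A feasible point then gives a satisfying assignment. Conversely, a cell word mapped to a satisfying assignment gives a feasible point.

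The support of $\beta$, the excluded rows and the tests number $O(n/M+m+\kappa)=O(n/M+cn)$ in total. Choose $M$, then $c$, so that this is less than $n/2$. There are then enough simple columns and enough zeros in $\beta$. Proposition 5.1 completes the proof of Theorem 2.2. □

## 8. Application

We choose $\varepsilon=1/(2n\|C\|_\infty)$ in Theorem 2.2, so that $\rho(|C|\operatorname{rad}\mathbf A)<1$.

*Proof of Corollary 2.1.* Apply Theorem 2.2 (i) to $A_n$ with $n=\lceil(64m)^{1/\alpha}\rceil$. □

*Proof of Corollary 2.2.* Theorem 2.1 gives (iv) ⇒ (iii), and (iii) ⇒ (ii) ⇒ (i) is clear.

Assume that (iv) fails. Then $\log\omega/\log n\to\infty$ along a sequence in $\mathcal A$, and $n\to\infty$ by (2.1). Put

$$m:=\big\lfloor\min\{c\log\omega,\ (\log^2n)/64\}\big\rfloor,$$

so that $n=2^{o(m)}$. Part (i) of Theorem 2.2 applies if $\kappa>\log^2n$, and part (ii) applies otherwise.

If condition (i) of the corollary held, hard-wiring $A$ would give a randomized circuit of size $n^{O(1)}$ for the formulas of size $m$. Following Adleman [1], take the majority of polynomially many repetitions, and fix random bits that work for all these formulas. The resulting circuits have size $2^{o(m)}$ for infinitely many $m$, contrary to (H).

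For the last assertion, use part (iii) with $m=\lfloor c\log\omega\rfloor$. An algorithm with the stated running time would give circuits of size $2^{O(\gamma'm/c)+o(m)}$. This contradicts (H) if $\gamma'$ is a sufficiently small multiple of $c\gamma$. □

*Remark 8.1.* For a polynomial-time computable sequence with $\log\omega(A_n)/\log n\to\infty$, the usual randomized exponential time hypothesis already excludes condition (i). Apply the same reductions with $n=\lceil2^{\alpha m}\rceil$, for an arbitrarily small $\alpha>0$.

Table 1 gives some examples. In the last two rows, $B$ is nonsingular of order $k=\lfloor\log n\rfloor\ge2$ and has no zero entry. The matrix $U$ is an $(n-k)\times k$ Vandermonde matrix with distinct nodes. All entries have polynomial length. These two rows show that $\kappa$ alone does not determine the complexity.

*Table 1.* The hull problem for right-quantified solution sets.

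| midpoint | $\kappa$ | $\omega$ | complexity |
|---|---|---|---|
| identity with first column of ones | $1$ | $n+1$ | polynomial |
| identity with first row of ones | $n-1$ | $2^n-1$ | NP-hard |
| $\operatorname{tridiag}(-1,2,-1)$ | $n$ | $2^n$ | NP-hard |
| $I+2^{-n}\mathbf 1\mathbf 1^T$ | $n$ | $2^n$ | NP-hard |
| $\begin{pmatrix}B&0\\0&I\end{pmatrix}$ | $k$ | $2^k\le n$ | polynomial |
| $\begin{pmatrix}B&0\\U&I\end{pmatrix}$ | $k$ | $n^{\Theta(\log n)}$ | quasi-polynomial; not polynomial under (H) |

## 9. Discussion

Under (H), preconditioning can lead to an exact polynomial method, valid for all radii and right-hand sides, only if it makes $\omega$ polynomially bounded. By (2.1), all but $O(\log n)$ columns of the midpoint must then be simple. Conversely, any fixed number of columns may be left unreduced. Closeness to the identity in norm does not help.

The lower bounds concern the emptiness test, which is part of the hull problem here as in [4]. They use numbers with polynomially many digits, and they allow nonzero radii where the midpoint is zero. We claim neither strong NP-hardness nor hardness for a prescribed sparsity pattern of $\mathbf A$.

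The classification does not carry over to united solution sets. For example, $\operatorname{tridiag}(-1,2,-1)$ has a positive inverse. Sufficiently narrow interval matrices around it are inverse positive, and their united hulls are computable in polynomial time [12, Section 4]. The universal quantifiers on the right-hand side are thus essential to our converse.

One quantitative question remains open. For right-quantified sets with $\kappa>\log^2n$, we encode formulas of size proportional to $\kappa$, which can fall short of $\log\omega$ by a factor of order $\log n$. This does not affect Corollary 2.2. We do not know whether the restriction on $\kappa$ in Theorem 2.2 (ii) can be removed.

## Appendix

*Proof of Lemma 7.2.* We work in the quotient by $Y^\perp$, of dimension $g:=\dim Y$. Each of the $\nu$ layers is a basis of forms on this space.

*Balancing the forms.* This step is a weak version of Forster's scaling [8]. Put $u_j:=\alpha_j\xi_j$, initially with $\alpha_j=1$, and define

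$$\Phi:=\sum_ju_j^2,\qquad\tau_j:=\max_{r\ne0}\frac{u_j(r)^2}{\Phi(r)}.$$

In matrix notation, $\tau_j=u_j\Phi^{-1}u_j^T$. As long as some $\tau_j>4/\nu$, halve $\alpha_j$. By the rank-one determinant formula, this multiplies

$$\Psi:=\det\Phi\Big/\prod_j\alpha_j^{2/\nu}$$

by $(1-\tfrac34\tau_j)4^{1/\nu}\le e^{-1/\nu}$.

For each layer $B$, we have $\det\Phi\ge\det(\xi_B)^2\prod_{j\in B}\alpha_j^2$, where $\xi_B$ is the matrix of its forms. The geometric mean of these inequalities gives

$$\Psi\ge\prod_B|\det\xi_B|^{2/\nu}.$$

The process therefore stops after polynomially many steps, with $u_j^2\le(4/\nu)\Phi$ for all $j$.

*Choosing the offsets.* Replacing $F(r)$ by $\varrho^2F(r/\varrho)$ reduces the claim to $\varrho=1$. Choose a rational $a\in[2/\sqrt\nu,3/\sqrt\nu]$, so that $|u_j|\le a$ on the ball $\{\Phi\le1\}$. Draw $s_j$ independently and uniformly from $[-a,a]$, and put

$$F:=\sum_j\big(2a|u_j-s_j|-a^2\big).$$

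For $|u|\le a$ we have $\mathbb E|u-s_j|=(u^2+a^2)/(2a)$. Thus $\mathbb EF=\Phi$ on the ball.

Put $\zeta:=\nu^{-1/4}$. At a fixed point of the ball, $F$ is a sum of $g\nu$ independent terms, each ranging over an interval of length at most $36/\nu$. Hoeffding's inequality gives

$$\Pr\big[|F-\Phi|>\zeta\big]\le2\exp\Big(-\frac{\zeta^2\nu}{648g}\Big)\le2\exp\big(-\nu^{3/8}/648\big).$$

For the norm $\sqrt\Phi$, the Cauchy-Schwarz inequality shows that $F$ has Lipschitz constant at most $2a\sqrt{g\nu}\le6\sqrt g$. On the ball, $\Phi$ has Lipschitz constant at most 2. The ball has a net of mesh $\zeta/(8\sqrt g)$ with at most

$$(1+16\sqrt g/\zeta)^g\le\exp(\nu^{1/8}\ln\nu)$$

points. For $\nu$ above an absolute constant, a union bound gives $|F-\Phi|\le2\zeta$ on the whole ball with probability at least $1-1/\nu$.

Finally, divide $[-a,a]$ into a power of two of equal parts, of length at most $a/\nu$, and round each $s_j$ down to this grid. This changes $F$ by at most $2ga^2\le\zeta$. The rounded values can be drawn with $O(\log\nu)$ random bits each. □
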